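# Sharp Inference for QuACC: Quantile Concordance with Many Covariates at Central and Extreme Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-specific graphs are learned by testing whether two variables cross their conditional quantiles together at the frequency expected by chance. Khan et al. (2024) introduced the QuACC coefficient $\rho_\tau$ for this purpose. For quantile models of growing dimension $s$, their limit theorem has normalization $\sqrt{n/s}$. For linear quantile models, we construct an estimator that is asymptotically linear at the parametric scale, up to a remainder that shrinks as the dependence weakens. The level $\tau$ may tend to zero. Suppose the conditional distribution functions have smoothness $k$ and $s/(n\tau)$ is polynomially small. We obtain the minimax rate of estimation for $k\ge3/2$ and the detection boundary against conditional independence for all $k>1$, with no logarithmic gap. In particular, a test can match the oracle that knows both quantile functions if and only if $s=o(n^{1-1/(2k)}\tau^{1-1/k}\log n)$. For Lipschitz densities and fixed $\tau$ this is $s=o(n^{3/4}\log n)$, whereas the usual product-rate conditions give $s=o(n^{1/2})$.

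## 1 Introduction

Constraint-based structure learning removes an edge when two variables appear unrelated given a conditioning set. Some relationships, such as the joint dysregulation of two biomarkers, show mainly in the tails. To find them, Khan et al. (2024) proposed the Quantile Association via Conditional Concordance (QuACC),
$$\rho_\tau=P\{Y<Q_Y(\tau|Z),\ X<Q_X(\tau|Z)\},\qquad \tau\le 1/2,$$
where $Q_Y$ and $Q_X$ are conditional quantile functions. The upper tail is treated by changing signs. Conditional independence implies $\rho_\tau=\tau^2$.

Their Theorem 1 concerns a cross-fitted plug-in estimator at a fixed level. Its normalization is $\sqrt n$ for parametric quantile models and $\sqrt{n/s}$ for models of growing dimension $s=o(n)$. This leaves open whether the loss is necessary, how far into the tail one may go, and how many covariates the test can adjust for.

QuACC is a value of the partial copula (Bergsma, 2011). Root-$n$ limits for closely related quantities are known for linear quantile models of fixed dimension (Han et al., 2016) and for a covariate that does not affect the copula (Portier and Segers, 2018). Residual-based tests (Shah and Peters, 2020; Petersen and Hansen, 2021) and orthogonal scores (Chernozhukov et al., 2018; Escanciano and Gazzei, 2026) allow flexible fits when a second-order remainder is $o(n^{-1/2})$. Bounding it by a product of two errors of size $\sqrt{s/n}$ requires $s=o(\sqrt n)$.

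Several methods pass this barrier in other problems. They include higher-order influence functions (Robins et al., 2008) and double cross-fitting for conditional means (Newey and Robins, 2018). For a known $k$-smooth functional of an $s$-dimensional parameter, bias reduction gives the rate $n^{-1/2}+(s/n)^{k/2}$ (Koltchinskii, 2022; see also Chang and Kuchibhotla, 2026). One of the three terms in our rate is the analogue of $(s/n)^{k/2}$. That term vanishes at conditional independence, so it does not determine the behavior of the test.

Let $\eta$ measure the conditional dependence near the two quantiles, as defined in C3 below. We show that the optimal error for $\rho_\tau/\tau^2$ is the smaller of $\eta$ and
$$\sqrt{\frac{1+\eta}{n\tau^2}}\;+\;\eta\Big(\frac{s}{n\tau\log n}\Big)^{k/2}+\Big(\frac{s}{n\tau\log n}\Big)^{k}.\tag{1}$$
The last term persists arbitrarily close to independence and sets the critical dimension for testing.

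The proofs draw on several earlier ideas. Complex noise was used to remove the bias of entire functions by Stefanski (1989), and entire smoothing of the quantile loss appears in Wang et al. (2012). Gaining a logarithm by unbiased estimation of an approximant goes back to Lepski et al. (1999) and Cai and Low (2011). Our null distributions hide a confounder in the fine structure of $Z$, as in Shah and Peters (2020).

Section 2 gives the estimator and the results, and Section 3 discusses their limits. The proofs are in the Appendix.

## 2 Methods

### 2.1 Estimation of QuACC with many covariates

We observe $n$ independent copies of $(Y,X,Z)$, where $Z$ has at most $s$ coordinates and may include an intercept. Throughout, $L\in\{Y,X\}$. For tuning constants $\lambda$ and $A$, put
$$r=\sqrt{\frac{s}{n\tau}},\qquad h=\frac{Ar}{\sqrt{\log(1/r)}},\qquad h_u=\frac h{\sqrt u}\quad(r\le u\le1).$$
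Fix a real even kernel $K$ whose Fourier transform is smooth, supported in $[-1,1]$, and equal to one near zero. Then $\bar K(w)=\int_0^\infty K(w-t)\,dt$ is an entire function. For a complex coefficient vector $b$, define
$$\psi_{L,u}(b)=\bar K\{(Z^Tb-L)/h_u\}-\tau .$$
Let $W=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then
$$EW=1,\qquad EW^j=0\quad(j\ge2).\tag{2}$$

Split the sample into four equal folds $S_1,\dots,S_4$.

1. On $S_1$, compute the ordinary linear quantile regressions $\tilde\beta_Y,\tilde\beta_X$.

2. Among the observations of $S_2$ with $|Y-Z^T\tilde\beta_Y|\le\sqrt r$, regress $I\{X\le Z^T\tilde\beta_X\}-\tau$ on $Z$ by least squares to get $\tilde\alpha_Y$. Set $\hat\alpha_Y=\tilde\alpha_Y$ if $\|\tilde\alpha_Y\|\ge1/\log(1/r)$, and $\hat\alpha_Y=0$ otherwise. Define $\hat\alpha_X$ symmetrically.

3. Let $u_1<u_2<\cdots$ be a Poisson process of rate $m=n/5$ on $(r,1]$. Start from $b_L=\tilde\beta_L$. At time $u_i$, take a new observation from $S_3$ and an independent copy $W_i$ of $W$, and update both vectors by
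$$b_L\leftarrow b_L-\frac{\lambda}{m\tau u_i}\,W_i\,Z\,\psi_{L,u_i}(b_L).$$
Stop early if $S_3$ is exhausted. Call the final values $\hat\beta_L$.

4. For each observation of $S_4$, put $\hat\psi_L=\psi_{L,1}(\hat\beta_L)$ and compute
$$\hat S=\operatorname{Re}\{\hat\psi_Y\hat\psi_X-\hat\alpha_Y^TZ\,\hat\psi_Y-\hat\alpha_X^TZ\,\hat\psi_X\}.$$

Rotate the folds so that every observation is scored once. Define $\hat\rho_\tau=\tau^2+n^{-1}\sum_i\hat S_i$, and let $\hat\sigma^2$ be the sample variance of the $\hat S_i$.

Step 3 removes the bias. By (2), the expected change of a holomorphic function of the iterate has no terms of second or higher order. Its mean therefore follows the population gradient flow.

### 2.2 Asymptotic behavior and optimality of $\hat\rho_\tau$

Fix $k>1$, $c_0\in(0,1)$ and $C_0\ge32$. Let $\|\cdot\|_k$ be the Hölder norm: the maximum of the sup norms of the derivatives of order at most $\lceil k\rceil-1$ and of the Hölder constants, with exponent $k-\lceil k\rceil+1$, of the highest of them. Thus $k=2$ corresponds to Lipschitz marginal densities. The following conditions hold for every $z$.

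- **C1** For all unit vectors $v$, $E(v^TZ)^2\ge1/C_0$ and $E\exp\{(v^TZ)^2/C_0\}\le2$.

- **C2** $Q_L(\tau|Z)=Z^T\beta_L$. With $e_L=L-Z^T\beta_L$, the function $g_L(t|z)=\tau^{-1}P(e_L\le t\mid Z=z)-1$ satisfies $g_L'\ge1/C_0$ and $\|g_L\|_k\le C_0$ on $[-1,1]$.

- **C3** The function
$$D(t_1,t_2|z)=\tau^{-2}\operatorname{Cov}(I\{e_Y\le t_1\},I\{e_X\le t_2\}\mid Z=z)$$
satisfies $\|D\|_k\le\eta$ on $[-1,1]^2$, where $0\le\eta\le C_0/\tau$.

- **C4** $r\to0$, $r\le\tau^{c_0}$ and $s\ge n^{c_0}$.

Write $\mathcal P(\eta)$ for the laws satisfying C1–C3. The law and the numbers $s,\tau,\eta$ may all change with $n$, so the results are uniform over $\mathcal P(\eta)$.

C2 requires linearity at one level only, and no condition requires continuity in $z$. Since $\rho_\tau=\tau^2\{1+ED(0,0|Z)\}$, C3 ranges from conditional independence ($\eta=0$) to tail dependence with $\rho_\tau\asymp\tau$ ($\eta\asymp1/\tau$). For fixed $\tau$, the first two parts of C4 say only that $s/n\to0$. The last part can be met by increasing $s$, which is just an upper bound on the dimension.

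As $\tau\to0$, C2 measures each response in units of its tail spacing, as is customary for extremal quantiles (Chernozhukov, 2005). These units can be estimated; see the remark after Lemma 2.

Put $\psi_L^0=I\{e_L\le0\}-\tau$ and
$$J_L=E[g_L'(0|Z)ZZ^T],\quad v_Y=E[Z\,\partial_1D(0,0|Z)],\quad v_X=E[Z\,\partial_2D(0,0|Z)].$$
With $\alpha_L=\tau J_L^{-1}v_L$, define
$$\varphi=\psi_Y^0\psi_X^0-\alpha_Y^TZ\,\psi_Y^0-\alpha_X^TZ\,\psi_X^0-(\rho_\tau-\tau^2),\qquad \sigma^2=E\varphi^2,\qquad\nu^2=\tau^2(1+\eta).$$

**Theorem 1.** *Assume C1–C4 and fix $\lambda\ge2C_0^2(k+1)$. There is $A_0$, depending only on $\lambda,k,c_0,C_0,K$, such that for every fixed $A\ge A_0$,*
$$\hat\rho_\tau-\rho_\tau=\frac1n\sum_{i=1}^n\varphi_i+o_p\Big(\frac{\nu}{\sqrt n}\Big)+O_p\{\tau^2(\eta h^k+h^{2k})\}.$$
*Moreover $E\varphi=0$ and $\sigma=O(\nu)$.*

The estimator does not use $\eta$. For fixed $\tau$ its error is $O_p(n^{-1/2}+h^k)$, which is $o_p(\sqrt{s/n})$ throughout C4.

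**Corollary 1.1.** *Suppose also that $\sigma\asymp\nu$, $n\nu^2\to\infty$ and $\tau^2(\eta h^k+h^{2k})=o(\nu/\sqrt n)$. Then*
$$\sqrt n(\hat\rho_\tau-\rho_\tau)/\hat\sigma\Rightarrow N(0,1).$$
*For fixed $\tau$, the last condition holds whenever $s=o(n^{1-1/k}\log n)$.*

**Corollary 1.2.** *Under the conditions of Theorem 1, if $\eta=0$ and $n\tau^2\to N_0\in(0,\infty)$, then $n\hat\rho_\tau\Rightarrow\mathrm{Poisson}(N_0)$.*

For the lower bounds we assume $r\le n^{-c_0}$, so that $h^2\asymp s/(n\tau\log n)$.

**Theorem 2.** *Assume C4, $r\le n^{-c_0}$ and $k\ge3/2$, and let*
$$\Delta_n=\tau^2\min\Big\{\eta,\ \sqrt{\frac{1+\eta}{n\tau^2}}+\eta h^k+h^{2k}\Big\}.$$
*There is $c>0$ such that, for large $n$, every estimator $\check\rho$ satisfies*
$$\sup_{P\in\mathcal P(\eta)}P(|\check\rho-\rho_\tau|\ge c\Delta_n)\ge1/4 .$$
*This holds even if $Z$ is known to be standard Gaussian.*

Either $\hat\rho_\tau$ or the constant $\tau^2$ has error $O_p(\Delta_n)$. Hence $\Delta_n$ is the minimax rate, which is the claim made in (1).

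**Hypothesis test.** Let $N=n\tau^2$ be the expected number of joint exceedances under independence. We test $\mathcal P(0)$ against
$$\mathcal A(\epsilon)=\{P\in\mathcal P(C_0\epsilon):|\rho_\tau/\tau^2-1|\ge\epsilon\},\qquad 0<\epsilon\le1 .$$
The statistic and its oracle version are
$$\hat T=\frac{\sqrt n(\hat\rho_\tau-\tau^2)}{\tau(1-\tau)},\qquad T^0=\frac{\sum_i\psi^0_{Y,i}\psi^0_{X,i}}{\sqrt n\,\tau(1-\tau)}.$$

**Theorem 3.** *Let $k>1$, assume C4 and $N\to\infty$, and choose $\lambda,A$ as in Theorem 1.*

*(a) If $\sqrt N h^{2k}\to0$, then along any sequence in $\mathcal P(\eta)$ with $\eta=O(N^{-1/2})$,*
$$\hat T=T^0+o_p(1),\qquad \hat T-\frac{\sqrt n(\rho_\tau-\tau^2)}{\tau(1-\tau)}\Rightarrow N(0,1).$$

*(b) If $\epsilon/(N^{-1/2}+h^{2k})\to\infty$, then the test that rejects when $|\hat\rho_\tau/\tau^2-1|>\epsilon/2$ has both maximal error probabilities tending to zero.*

*(c) Let $r\le n^{-c_0}$. There is $c>0$ such that, if $\epsilon=o(N^{-1/2})$ or $\epsilon\le ch^{2k}$, the two maximal error probabilities of any test sum to at least $1-o(1)$. This holds even if $Z$ is standard Gaussian and the null is restricted to laws with $Y\perp X\mid Z$.*

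Thus the detection boundary is $N^{-1/2}+h^{2k}$. When $r\le n^{-c_0}$, we have $\sqrt Nh^{2k}\asymp(s/s^*)^k$, where
$$s^*=n^{1-1/(2k)}\,\tau^{1-1/k}\,\log n .$$
If $s=o(s^*)$, the test has the oracle's level and local power, and its variance has no contribution from the quantile fits. If $s/s^*$ stays away from zero, then for some fixed $t>0$ no test has worst-case power asymptotically above its level against $\mathcal A(tN^{-1/2})$.

### 2.3 Consequences for QuACC graphical models

In the procedure of Khan et al. (2024), each edge decision is a test of this kind, with $s$ the number of regressors in the conditioning set. Theorem 3 gives the largest number that a single decision can use without losing local power.

With Lipschitz densities, this number is of order $n^{3/4}\sqrt\tau\log n$. Smoother distributions move it toward $n\tau$, the number of observations in one tail.

## 3 Conclusion

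For linear quantile models, the $\sqrt{s/n}$ error in QuACC can be avoided. The remaining cost of dimension is $\eta h^k+h^{2k}$, and its second term determines exactly when the test loses oracle power.

The theorem of Khan et al. is phrased for a generic learner. Ours uses linearity in sub-Gaussian features and slightly more than one derivative, and does not cover forests. The lower bounds require $s/(n\tau)$ to be polynomially small. For $1<k<3/2$ the testing results are sharp, but we have not shown that the term $\eta h^k$ is necessary for estimation. The tuning constants come from the proofs, and their finite-sample calibration has not been studied.

## Appendix: Technical Proofs

Throughout, $n$ is large and the positive constants $C,c$ do not depend on $n,s,\tau,\eta$ or the law. Put $\gamma=\min(k-1,1)$, $r_u=r/\sqrt u$ and $M=2k+4/c_0$. By C4, for $u\in[r,1]$,
$$h_u\le r_u\le\sqrt r,\qquad h_u^M\le\tau^2h_u^{2k},\qquad \tau\ge n^{-1},\qquad r\ge n^{-1/2}.\tag{3}$$

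Vectors without a subscript are stacked over $L=Y,X$, and $J=\operatorname{diag}(J_Y,J_X)$. C1 gives $\|E(Zf)\|\le C(E|f|^2)^{1/2}$. The eigenvalues of $J$ lie in $[2\mu,C]$ with $\mu=1/(2C_0^2)$. Hence $\|\alpha\|\le C\tau\eta\le C$. Also $\nu^2\le C\tau$.

For $w\in\mathbb C$, write $\psi_{L,u}[w]=\bar K\{(w-e_L)/h_u\}-\tau$, and define
$$G_{L,u}(w|z)=\tau^{-1}E(\psi_{L,u}[w]\mid z),$$
$$\Gamma(w_1,w_2|z)=\tau^{-2}E(\psi_{Y,1}[w_1]\psi_{X,1}[w_2]\mid z)-G_{Y,1}(w_1|z)G_{X,1}(w_2|z).$$
We suppress $z$ when convenient.

**Lemma 1.** *The following bounds hold uniformly in $z$, $u$ and the complex arguments.*

*(a) $|G_{L,u}(0)|\le Ch_u^k$ and $|G_{L,u}'(w)-g_L'(0)|\le Ch_u^\gamma e^{2|w|/h_u}$.*

*(b) $|\Gamma(0)-D(0)|\le C(\eta+h^k)h^k$ and $\|\nabla\Gamma(w)-\nabla D(0)\|\le C(\eta+h^k)h^\gamma e^{2(|w_1|+|w_2|)/h}$.*

*(c) With $\omega_L=(1+|e_L|/h_u)^{-M}$,*
$$|\psi_{L,u}[w]-\psi_L^0|\le Ce^{2|w|/h_u}\omega_L,\qquad E(\omega_L|z)\le C\tau h_u .$$
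*At $u=1$, also $E[\omega_Y\{(\psi_X^0)^2+\omega_X\}\mid z]\le C\nu^2h$, and symmetrically.*

**Proof of Lemma 1.** The Paley–Wiener bound $|K(x+\mathrm iy)|\le C_je^{|y|}(1+|x|)^{-j}$ holds for every $j$. So $K_u=h_u^{-1}K(\cdot/h_u)$ satisfies
$$|K_u(w-t)|\le C_jh_u^{-1}e^{2|w|/h_u}(1+|t|/h_u)^{-j},\qquad t\in\mathbb R.\tag{4}$$
Convolution with $K_u$ reproduces polynomials on $\mathbb R$, and hence on $\mathbb C$. Since $\psi_{L,u}[w]+\tau=\int I\{e_L\le t\}K_u(w-t)\,dt$, we have $G_{L,u}=g_L*K_u$ and $\Gamma=D*(K_1\otimes K_1)$.

For $\kappa\in\{1+\gamma,k\}$, let $P_\kappa$ be the Taylor polynomial of $D$ at zero of degree $\lceil\kappa\rceil-1$. C3 and the global bound $|D|\le\tau^{-2}$ give
$$|D(t)-P_\kappa(t)|\le C\eta\|t\|^\kappa+\tau^{-2}\|t\|^M,\qquad t\in\mathbb R^2.$$
By (3) and (4),
$$|\Gamma(w)-P_\kappa(w)|\le C(\eta+h^k)h^\kappa e^{2(|w_1|+|w_2|)/h}.$$
Taking $\kappa=k$ and $w=0$ proves the first part of (b). Taking $\kappa=1+\gamma$ and using Cauchy's estimate on circles of radius $h$ proves the second. The same argument applied to $g_L$ gives (a).

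For (c), the difference is at most $\int_{|t|\ge|e_L|}|K_u(w-t)|\,dt$, to which (4) applies. For $0\le t\le1$, C2 and C3 give
$$P(|e_L|\le t\mid z)\le C\tau t,\qquad P(|e_Y|\le t,\ e_X\le1\mid z)\le C\nu^2t .$$
On $\{|e_L|>1\}$ we have $\omega_L\le\tau^2h_u$. Also $(\psi_X^0)^2+\omega_X\le2I\{e_X\le1\}+2\tau^2$. Integration by parts now gives both expectation bounds. ∎

**Lemma 2.** *We have $\|\tilde\beta-\beta\|=O_p(r)$ and $\|\hat\alpha-\alpha\|^2\le o_p(1)\,\tau\eta$. With probability tending to one, $\|\hat\alpha\|\le C\tau\eta$.*

When $\eta=0$, the second assertion means that $P(\hat\alpha=\alpha)\to1$.

**Proof of Lemma 2.** The check loss $\ell$ satisfies the identity (Knight, 1998)
$$\ell(e-t)-\ell(e)=t(I\{e\le0\}-\tau)+q(e,t),\qquad q(e,t)=\int_0^t(I\{e\le x\}-I\{e\le0\})\,dx\ge0 .$$
Take $t=Z^T\delta$ with $\|\delta\|=ar$ for a fixed $a$, and bound $q$ below by $q\,I\{|e_L|\le1\}$. By C1 and C2, the latter has mean at least $c\tau E\min(t^2,1)\ge c\tau a^2r^2$.

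The function $q$ is 1-Lipschitz in $t$ and vanishes at zero. By symmetrization and contraction, the sample mean of $q\,I\{|e_L|\le1\}$ has expected maximal deviation, over such $\delta$, at most
$$Car\,(E[\|Z\|^2I\{|e_L|\le1\}]/n)^{1/2}\le C\tau ar^2 .$$
The linear term obeys the same bound. So the change in the empirical loss is positive on the whole sphere with probability at least $1-C/a$. Convexity gives $\|\tilde\beta-\beta\|=O_p(r)$.

Now condition on $S_1$, with $\|\tilde\beta-\beta\|\le r^{3/4}$. Put $t_L=Z^T(\tilde\beta_L-\beta_L)$ and $I_Y=I\{|e_Y-t_Y|\le\sqrt r\}$. The event $\max_L|t_L|>\sqrt r$ has probability at most $4e^{-c/\sqrt r}$, which is smaller than any power of $\tau r$. Outside it,
$$\frac{E(I_Y|Z)}{2\tau\sqrt r}=g_Y'(0|Z)+O(r^{\gamma/2}),\qquad \frac{E[I_Y(I\{e_X\le t_X\}-\tau)|Z]}{2\tau\sqrt r}=\tau\,\partial_1D(0|Z)+O(r^{\gamma/2}).$$
Divide the Gram matrix and the cross-product vector of Step 2 by $2\tau\sqrt r\,|S_2|$. Their means are then within $O(r^{\gamma/2})$ of $J_Y$ and $\tau v_Y$.

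For unit $v$ and $j\ge1$, we have $E[I_Y(v^TZ)^{2j}]\le\tau\sqrt r\,C^jj!$, using Cauchy–Schwarz on the exceptional event. Bernstein's inequality on a $1/4$-net of size at most $9^s$ bounds the deviation of the Gram matrix by
$$O_p\{(s/(n\tau\sqrt r))^{1/2}\}=O_p(r^{3/4}).$$
A second-moment calculation gives the same bound for the vector. Hence $\|\tilde\alpha_L-\alpha_L\|=O_p(r^{\gamma/2})=o_p\{1/\log(1/r)\}$.

With probability tending to one, the following alternatives hold. If $\tilde\alpha_L$ is retained, its error is $o_p(1)\|\alpha_L\|$. If it is discarded, then $\|\alpha_L\|\le2/\log(1/r)$. In both cases $\|\hat\alpha_L\|\le2\|\alpha_L\|$ and $\|\hat\alpha_L-\alpha_L\|^2\le o_p(1)\|\alpha_L\|$. ∎

*Remark (unknown units).* Suppose C2–C3 hold for $L/a_L$, with $a_L>0$ unknown. On a fifth fold, let $\hat a_L$ be the empirical $\tau/C_0$-quantile of $|L-Z^T\tilde\beta_L|$. For $0<t<1$, $P(|e_L|\le ta_L)$ lies between $2t\tau/C_0$ and $2C_0t\tau$. The pilot is scale equivariant and changes this probability by $o_p(\tau)$. Since $n\tau\to\infty$, we get $\hat a_L/a_L\in[1/(4C_0^2),1]$ with probability tending to one. The conditions then hold for $L/\hat a_L$ with constant $4C_0^3$, and the proofs apply conditionally, with $m=n/6$.

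Let $\theta_u$ denote the iterate of Step 3 at time $u$, minus $\beta$.

**Lemma 3.** *Let $\lambda\mu\ge k+1$. There are constants $R,A_0$ such that the following holds for $A\ge A_0$, uniformly over nonrandom starting points with $\|\theta_r\|\le\sqrt r$. There exist a nonrandom $\bar\theta$ with $\|\bar\theta\|\le Ch^k$ and an event $\mathcal E$ of probability $1-o(1)$ on which $\|\theta_1\|\le Rr$. For every entire $F$ with $\|\nabla F\|\le\Lambda$ on the complex ball $\|\theta\|\le3Rr$,*
$$E\big[|F(\theta_1)-F(\bar\theta)|^2;\mathcal E\big]\le \frac{C\Lambda^2}{n\tau}.$$

**Proof of Lemma 3.** The fold is exhausted with probability $o(1)$, so we may assume an unlimited supply of observations. Put
$$\zeta_u(\theta)=(Z\psi_{L,u}[Z^T\theta_L])_{L=Y,X},\qquad \Psi_u=\tau^{-1}E\zeta_u .$$
By (4) and C1, $\Psi_u$ is entire in $\theta$ and continuous in $u$. The process jumps at rate $m$ by $\xi=-\lambda W\zeta_u(\theta)/(m\tau u)$.

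*Moment bounds.* Let $R\ge1$ and $\|\theta\|\le3Rr_u$. For fixed $q$, C1 gives
$$E\exp\Big\{q\sum_L|Z^T\theta_L|/h_u\Big\}\le Ce^{Cq^2R^2r^2/h^2}=Cr^{-Cq^2R^2/A^2}.\tag{5}$$
Only finitely many values of $q$ are needed, here and in the proof of Theorem 1. Given $R$, choose $A_0$ so that (5) is $O(r^{-\gamma/4})$ for all of them. Since $h_u\le\sqrt r$, the factors $h_u^\gamma$ and $h_u$ in Lemma 1 then dominate the exponential factors.

Put $q_0=2+14/c_0$. Lemma 1 and Hölder's inequality give, uniformly over these $u$ and $\theta$,
$$\begin{gathered}\|\Psi_u(0)\|\le Ch_u^k,\qquad\|\nabla\Psi_u(\theta)-J\|=o(1),\\ E|x^T\zeta_u|^2\le C\tau\|x\|^2,\qquad E\|\zeta_u\|^q\le C\tau s^{q/2}\quad(q=2,4,q_0),\end{gathered}\tag{6}$$
for every complex vector $x$. For large $n$, the constants in (6) do not depend on $R$, $A$ or $\lambda$. It follows that
$$\operatorname{Re}\langle\theta,\Psi_u(\theta)\rangle\ge\mu\|\theta\|^2-Ch_u^k\|\theta\|,\tag{7}$$
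$$mE|x^T\xi|^2\le\frac{C\lambda^2\|x\|^2}{n\tau u^2},\qquad mE\|\xi\|^2\le\frac{C\lambda^2r^2}{u^2},\qquad mE\|\xi\|^4\le\frac{C\lambda^4r_u^4}{n\tau u^2}.\tag{8}$$

*Large jumps.* Stop the process when $\|\theta_u\|$ first exceeds $Rr_u$. Before that time,
$$E[\|\zeta_u\|;\|\zeta_u\|>s]\le Cs^{1-q_0/2}\le Cn^{-7}.$$
Modify the process by skipping arrivals with $\|\zeta_u\|>s$. This changes the stopped path with probability $o(1)$, and changes the drift $-(\lambda/u)\Psi_u$ by $O(n^{-5})$. The remaining jumps satisfy $\|\xi\|\le10\lambda r_u^2\le r_u$. The decision to skip does not depend on the current weight $W$.

*No exit.* By (7), (8) and $\lambda\mu\ge2$, the drift of $u^2\|\theta_u\|^2$ before stopping is at most
$$2u(1-\lambda\mu)\|\theta_u\|^2+C\lambda uh_u^kRr_u+C\lambda^2r^2+O(n^{-5})\le C_1\lambda^2r^2 .$$
Here $C_1$ does not depend on $R$ or $A$, because the second term is $o(r^2)$. Set $R^2=3+C_1\lambda^2$. Up to and including the stopping time, Dynkin's formula gives
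$$u^2\|\theta_u\|^2\le(1+C_1\lambda^2)ur^2+\mathcal M_u,$$
where $\mathcal M$ is a martingale.

By (8), the predictable quadratic variation of $\mathcal M$ grows at rate at most $Cu^2r_u^2/(n\tau)=Cur^4/s$. So $E\mathcal M_u^2\le Cu^2r^4/s$. Doob's inequality on dyadic intervals yields
$$P(|\mathcal M_u|>ur^2\text{ for some }u)\le C\log(1/r)/s\to0 .$$
Outside this event, $\|\theta_u\|^2\le(R^2-1)r_u^2$, so the process is never stopped. Let $\mathcal E$ be the event that there is no stopping and no skipping.

*The flow.* Consider the equation $\dot\theta=-(\lambda/u)\Psi_u(\theta)$. By (7),
$$\frac{d}{du}\|\theta\|\le-\frac\lambda u(\mu\|\theta\|-Ch_u^k).\tag{9}$$
At $\|\theta\|=3Rr_u$ the right side is below $-\|\theta\|/u$, while the radius $3Rr_u$ has derivative $-\|\theta\|/(2u)$. Solutions therefore remain in the region $\|\theta\|\le3Rr_u$.

Let $\Phi_u(\theta)$ be the value at time 1 of the solution started from $\theta$ at time $u$. It is holomorphic in $\theta$. By (6) and Gronwall's inequality, $\|\nabla\Phi_u\|\le u^{\lambda\mu}\le u^2$. Put $\bar\theta=\Phi_r(\theta_r)$. Integrating (9),
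$$\|\bar\theta\|\le r^{\lambda\mu}+Ch^k\int_r^1u^{\lambda\mu-1-k/2}\,du\le Ch^k .$$

*Cancellation.* Let $U_u=F\circ\Phi_u$. It is constant along the flow, so $\partial_uU_u=(\lambda/u)\nabla U_u^T\Psi_u$. By (2), $Ef(W)=f(0)+f'(0)$ for every $f$ holomorphic near the closed disc of radius 2. For an arrival that is not skipped, this gives
$$E_W\{U_u(\theta+\xi)-U_u(\theta)\}=-\frac{\lambda}{m\tau u}\nabla U_u(\theta)^T\zeta_u(\theta).$$
The jump drift thus cancels the time derivative. The stopped process $U_u(\theta_u)$ is a martingale plus a drift of size $O(\Lambda n^{-5})$.

We have $\|\nabla U_u\|\le\Lambda u^2$. By Cauchy's estimate, $\|\nabla^2U_u\|\le\Lambda u^2/r_u$ on $\|\theta\|\le2Rr_u$. Taylor's formula and (8) bound the variance of the martingale by
$$C\int_r^1\Lambda^2u^4\,\frac{1+r_u^2}{n\tau u^2}\,du\le\frac{C\Lambda^2}{n\tau}.$$
The process starts at $F(\bar\theta)$ and, on $\mathcal E$, ends at $F(\theta_1)$. ∎

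**Proof of Theorem 1.** It suffices to treat one rotation. Condition on $S_1$ and $S_2$, and use Lemma 2. Let $S(\theta)$ be the score of Step 4, before taking real parts, evaluated at $\beta+\theta$. Its mean is the entire function
$$F(\theta)=\tau^2E[G_{Y,1}G_{X,1}+\Gamma]-\tau\hat\alpha^T\Psi_1(\theta),$$
where $G$ and $\Gamma$ are evaluated at $Z^T\theta_Y$ and $Z^T\theta_X$.

On $\|\theta\|\le3Rr$, Lemma 1 and (5) give
$$\|G_{L,1}'\|_{L^4}\le C,\qquad\|G_{L,1}\|_{L^4}\le C(h^k+\|\theta\|),\qquad\|\nabla_\theta E\Gamma-v\|=o(\eta+h^k).\tag{10}$$
Since $J\alpha=\tau v$ and $\nu^2\le C\tau$, (6), (10) and Lemma 2 imply
$$\sup_{\|\theta\|\le3Rr}\|\nabla F\|\le o(\nu^2)+C\tau\|\hat\alpha-\alpha\|=o_p(\nu\sqrt\tau).$$
By Lemma 3, $F(\theta_1)-F(\bar\theta)=o_p(\nu/\sqrt n)$.

At $\bar\theta$, Lemma 1, (6) and (10) give
$$|E[G_{Y,1}G_{X,1}]|\le Ch^{2k},\quad |E\Gamma-ED(0|Z)|\le C(\eta+h^k)h^k,\quad|\hat\alpha^T\Psi_1|\le C\tau\eta h^k .$$
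Therefore $F(\bar\theta)=\rho_\tau-\tau^2+O\{\tau^2(\eta h^k+h^{2k})\}$.

It remains to control the average over $S_4$. Put $S^0=\varphi+\rho_\tau-\tau^2$ and $\delta_L=\psi_{L,1}[Z^T\theta_L]-\psi_L^0$. Then
$$S(\theta)-S^0=\delta_Y\psi_X^0+\psi_Y^0\delta_X+\delta_Y\delta_X-\sum_L\{\hat\alpha_L^TZ\,\delta_L+(\hat\alpha_L-\alpha_L)^TZ\,\psi_L^0\}.$$
By Lemma 1(c), (5) and Lemma 2, uniformly on $\|\theta\|\le Rr$,
$$E|S(\theta)-S^0|^2\le o(\nu^2)+o(\tau)\|\hat\alpha\|^2+C\tau\|\hat\alpha-\alpha\|^2=o_p(\nu^2).\tag{11}$$
The fold $S_4$ is independent of $(\theta_1,\hat\alpha)$. By Chebyshev's inequality, the centered average of $S(\theta_1)-S^0$ over $S_4$ is $o_p(\nu/\sqrt n)$. Taking real parts and averaging the four rotations proves the expansion.

Finally, $(\psi^0_L)^2=\tau(1-\tau)+(1-2\tau)\psi_L^0$, so
$$E(\psi_Y^0\psi_X^0)^2=\tau^2(1-\tau)^2+(1-2\tau)^2(\rho_\tau-\tau^2)\le\nu^2.\tag{12}$$
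For $j=2,4$ we have $E|\alpha_L^TZ\psi_L^0|^j\le C\tau(\tau\eta)^j\le C\nu^2$. Hence $E\varphi^2$ and $E\varphi^4$ are $O(\nu^2)$. The identity $E\varphi=0$ follows from $E(\psi_L^0|Z)=0$. ∎

**Proof of the corollaries.** In Corollary 1.1, $E\varphi^4/(n\sigma^4)\to0$. This gives Lyapunov's condition and $n^{-1}\sum_i\varphi_i^2/\sigma^2\to1$ in probability. By (11), $\hat\sigma/\sigma\to1$ in probability.

In Corollary 1.2, Theorem 1 gives $n\hat\rho_\tau=n\tau^2+\sum_i\psi_{Y,i}^0\psi_{X,i}^0+o_p(1)$. The terms $\tau\sum_i\psi_{L,i}^0$ have variance at most $n\tau^3\to0$. So $n\hat\rho_\tau$ differs by $o_p(1)$ from the number of joint exceedances, which is $\mathrm{Binomial}(n,\tau^2)$. ∎

**Construction for the lower bounds.** Assume from now on that $r\le n^{-c_0}$, and take $Z\sim N(0,I_s)$. For $|t|\le1$, define the density
$$f_t=\frac\tau{16}\Big\{(12-t)I_{[-5,-4)}+I_{[-4,4]}+(4+t)I_{(4,5]}\Big\}+\Big(1-\frac{3\tau}2\Big)I_{(5,6]} .$$
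Its $\tau$-quantile is $t$, and its function $g$ in C2 equals $x/16$ on $[-1,1]$.

Under the prior $\pi$, the vectors $\beta_Y$ and $\beta_X$ are independent. Each is uniform on the ball of radius $r$ in its own block of $\lfloor s/2\rfloor$ coordinates, and the blocks are disjoint. Let $t_L$ be $z^T\beta_L$ clipped to $[-1,1]$.

The laws below have conditional quantiles $t_L$. Translating $L$ by $z^T\beta_L-t_L$ makes these quantiles exactly linear and leaves $g_L$, $D$ and $\rho_\tau$ unchanged. It changes the law of the sample by at most $4ne^{-1/(2r^2)}=o(1)$ in total variation, so we omit it.

Let $B$ be smooth, supported in $(-4,4)$, and equal to one on $[-2,2]$. Let $V=I_{[-4,4]}-8I_{(5,6]}$. Define $P_\beta$ by the conditional density
$$p=f_{t_Y}(y)f_{t_X}(x)+\tau^2\{d_1V(y)V(x)+d_2B'(y)B'(x)\}.$$
We require $0\le d_1\le c/\tau$ and $0\le d_2\le c(1+d_1)$, with $c$ small enough that $p\ge f_{t_Y}f_{t_X}/2$. The margins are $f_{t_Y}$ and $f_{t_X}$. On $[-1,1]^2$,
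$$D(x_1,x_2|z)=d_1(4+t_Y+x_1)(4+t_X+x_2)+d_2.\tag{13}$$

Put $h_0=c_1r/(3\sqrt{\log n})\asymp h$, where $c_1$ is a small absolute constant. Let $\chi_0$ be a real Schwartz function with $\chi_0(0)=1$ whose Fourier transform vanishes on $[-1,1]$. Let $\chi(y)$ be $\chi_0(y/h_0)$ times a fixed smooth cutoff that is supported in $[-1,1]$ and equals one near zero. Then $\|\chi\|_k\le Ch_0^{-k}$.

The autocorrelation $H(x)=\int\chi'(y)\chi'(y+x)\,dy$ satisfies $|H|\le C/h_0$. The cutoff changes $\chi'$ in $L^2$ by less than any power of $h_0$. By Plancherel's theorem, if $U\sim N(0,a^2)$ with $a\ge c_1r$, then
$$|EH(U)|\le Ch_0^{-1}e^{-a^2/(2h_0^2)}+O(n^{-2})=O(n^{-2}).\tag{14}$$

Finally, let $Q_\beta$ have conditional density $p+\tau^2\Xi_\beta$, assumed nonnegative, where
$$\Xi_\beta=a_1\chi'(y-t_Y)B'(x)+a_2B'(y)\chi'(x-t_X)+a_3\chi'(y-t_Y)\chi'(x-t_X).$$

**Lemma 4.** *For a suitable $c_1$, the mixtures $\int P_\beta^n\,d\pi$ and $\int Q_\beta^n\,d\pi$ are at total variation distance $o(1)$ whenever*
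$$\frac{n\tau^2}{1+d_1}\Big(\frac{a_1^2+a_2^2}{h_0}+\frac{a_3^2}{h_0^2}\Big)=o(s).\tag{15}$$

**Proof of Lemma 4.** On the square $\mathcal S=[-4,4]^2$, the density $p$ depends on neither $z$ nor $\beta$. Let $p_{\mathcal S}$ be its mass there. The perturbation $\Xi_\beta$ is supported in $\mathcal S$ and integrates to zero. On its support, $p=\tau^2(1/256+d_1)$.

Let $\mathcal R$ record which observations fall in $\mathcal S$, together with the full values of all the others. The pair $(\beta,\mathcal R)$ has the same law in both experiments. Given this pair, the $N'$ observations in $\mathcal S$ are i.i.d., and under $P_\beta$ their law is free of $\beta$. Hence the conditional chi-square divergence between the two mixtures is
$$E[\{1+\kappa(\beta,\beta')\}^{N'}\mid\mathcal R]-1,\tag{16}$$
where $\beta,\beta'$ are independent draws from the posterior given $\mathcal R$, and
$$\kappa=\frac{\tau^2}{p_{\mathcal S}(1/256+d_1)}E_Z\big[\|B'\|_{L^2}^2(a_1^2H_Y+a_2^2H_X)+a_3^2H_YH_X\big],\qquad H_L=H(t_L-t_L').$$
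The cross terms vanish because $B'$ is zero on the support of $\chi'(\cdot-t_L)$.

Since $EN'=np_{\mathcal S}$, condition (15) gives $N'\sup|\kappa|=o_p(s)$. Call a pair *separated* if $\|\beta_L-\beta_L'\|\ge c_1r$ for both $L$. The variables $H_Y$ and $H_X$ depend on disjoint blocks of $Z$, and clipping affects their means by less than any power of $n$. So (14) and (15) give $N'|\kappa|=o_p(1)$ uniformly over separated pairs.

It remains to bound the posterior probability $\Pi$ that the pair is not separated. Its prior probability is at most $2c_1^{\lfloor s/2\rfloor}$. We have $\int(f_t-f_0)^2/f_0\le C\tau t^2$, and the density of $P_0$ is at least $f_0f_0/2$. So the chi-square divergence of $P_\beta$ from $P_0$ is at most $C\tau r^2$.

Let $\mathcal L_\beta$ be the likelihood ratio of $\mathcal R$ under $P^n_\beta$ against $P^n_0$, and put $\bar{\mathcal L}=\int\mathcal L_\beta\,d\pi$. By data processing, $E_0\mathcal L_\beta^2\le e^{Cn\tau r^2}=e^{Cs}$, with $C$ absolute. Under the mixture, $P(\bar{\mathcal L}<e^{-s})\le e^{-s}$, and
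$$E[\Pi;\bar{\mathcal L}\ge e^{-s}]\le e^s\iint_{\text{not separated}}E_0[\mathcal L_\beta\mathcal L_{\beta'}]\,d\pi\,d\pi\le2e^{(C+1)s}c_1^{\lfloor s/2\rfloor}.$$
For small $c_1$ this is at most $e^{-2s}$. Thus $\Pi\le e^{-s}$ with probability tending to one.

The divergence (16) is therefore at most $e^{o_p(1)}-1+e^{-s+o_p(s)}=o_p(1)$. The conditional total variation distance tends to zero in probability. It is bounded, so its mean also tends to zero. ∎

**Lemma 5.** *For every $k>1$ there is $c>0$ with the following property. If $d_1=0$ and $d_2=\epsilon\le ch_0^{2k}$, then $\int P_\beta^n\,d\pi$ is within $o(1)$ in total variation of a mixture of laws $P^n$ with $P\in\mathcal P(0)$ and $Y\perp X\mid Z$. Each $P_\beta$ lies in $\mathcal P(\epsilon)$ and has $\rho_\tau=\tau^2(1+\epsilon)$.*

**Proof of Lemma 5.** The last sentence follows from (13). For a function $\varsigma(z)\in\{-1,1\}$, let $Y$ and $X$ be conditionally independent with densities
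$$f_{t_L}+\varsigma(z)\,\tau\sqrt\epsilon\,\{B'-\chi'(\cdot-t_L)\}.$$
These are nonnegative because $\sqrt\epsilon/h_0\to0$. On $[-1,1]$,
$$g_L(x|z)=x/16+\varsigma(z)\sqrt\epsilon\{1-\chi(x)\}.$$
This function vanishes at zero, so the quantile is still $t_L$. Its derivative is at least $1/32$, and its Hölder norm is at most $1/16+C\sqrt\epsilon\,h_0^{-k}\le C_0$. The law therefore lies in $\mathcal P(0)$.

Partition $\mathbb R^s$ into $n^3$ cells of equal Gaussian probability, and give $\varsigma$ an independent fair sign on each cell. With probability at least $1-1/n$, the $Z_i$ lie in distinct cells. On that event, averaging over the signs gives exactly $Q_\beta^n$ with $a_1=a_2=-\epsilon$ and $a_3=\epsilon$.

The left side of (15) is at most $Cn\tau^2h_0^{4k-2}\le Cn\tau h_0^2=O(s/\log n)$. Lemma 4 applies. ∎

**Proof of Theorem 2.** We use Le Cam's argument. Suppose two mixtures of laws in $\mathcal P(\eta)$ are within $1/2$ in total variation, and their values of $\rho_\tau$ are separated by $\delta$. Then every estimator errs by at least $\delta/2$, with probability at least $1/4$, under one of the laws. It suffices to obtain three separations.

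First take $\beta=0$ and $d_1=c\eta$. Compare $d_2=0$ with $d_2=c'\min\{\eta,\sqrt{(1+\eta)/N}\}$. For small $c$ and smaller $c'$, both laws lie in $\mathcal P(\eta)$ by (13). Their chi-square divergence is at most
$$C\tau^2d_2^2/(1+d_1),\tag{17}$$
which is below $1/(4n)$ for small $c'$. The separation is $\tau^2d_2$.

Second, Lemma 5 with $\epsilon=c\min(\eta,h_0^{2k})$ gives the separation $\tau^2\epsilon$.

Third, take $d_1=c\eta$, $a_1=d_1h_0^k$ and $d_2=a_2=a_3=0$. The density of $Q_\beta$ is nonnegative because $|\Xi_\beta|\le Cd_1h_0^{k-1}\le d_1$. It has the same margins as $P_\beta$, and its function $D$ is (13) plus $a_1\chi(x_1)$. Both laws therefore lie in $\mathcal P(\eta)$ for small $c$.

The variables $t_Y$ and $t_X$ are independent and symmetric. Hence $\rho_\tau=\tau^2(1+16d_1)$ under every $P_\beta$, and $\rho_\tau=\tau^2(1+16d_1+a_1)$ under every $Q_\beta$. Since $k\ge3/2$, the left side of (15) is at most $n\tau^2d_1h_0^{2k-1}\le n\tau h_0^2=o(s)$. Lemma 4 gives the separation $c\tau^2\eta h_0^k$.

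The largest of the three separations is at least a constant multiple of $\Delta_n$. ∎

**Proof of Theorem 3.** (a) Since $\sqrt N(\eta h^k+h^{2k})\to0$, both remainders in Theorem 1 are $o_p(\tau/\sqrt n)$. The terms $\alpha_L^TZ\psi_L^0$ are centered and have variance $O(\tau^3\eta^2)=o(\tau^2)$. Thus $\hat T=T^0+o_p(1)$. By (12), $\sigma^2\sim\tau^2(1-\tau)^2$. Lyapunov's condition holds because $E\varphi^4=O(\tau^2)$ and $N\to\infty$.

(b) Theorem 1 with $\eta=C_0\epsilon$ gives
$$|\hat\rho_\tau-\rho_\tau|/\tau^2=O_p(N^{-1/2}+\epsilon h^k+h^{2k})=o_p(\epsilon),$$
uniformly under both hypotheses.

(c) If $\epsilon\le ch^{2k}$, apply Lemma 5, in which each $P_\beta$ belongs to $\mathcal A(\epsilon)$. If $\epsilon=o(N^{-1/2})$, take $\beta=0$ and $d_1=0$, and compare $d_2=0$ with $d_2=\epsilon$. By (17), the divergence per observation is $o(1/n)$. In either case, a mixture of conditionally independent nulls and a mixture of alternatives are at total variation distance $o(1)$. ∎
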